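\documentclass[leqno]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\operatorname{tr}}
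\newcommand{\hU}{\widehat U}
\newcommand{\hQ}{\widehat Q}
\newcommand{\uy}{\underline y}
\newcommand{\be}{\mathbf e}

\title{A solvability criterion for the robust investment and risk control problem of a large insurer with general insider information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the game between an ambiguity-averse insurer and nature in a jump diffusion model. The insurer observes an arbitrary enlarged filtration, and her investment affects the mean return of the stock. Yu, Cheng and Song derived necessary conditions for a saddle point that is assumed to exist. We decide when it exists. We assume that the price impact is Lipschitz and dominated by the unhedgeable variance, that the utility is concave and of sublinear power growth in a corresponding power of wealth, and that the penalty is relative entropy plus a convex lower semicontinuous term. Strategies are predictable, and nature uses equivalent priors of finite penalized value. Then a saddle point exists if and only if the Brownian noises of the model are semimartingales for the insurer, there is no unbounded profit with bounded risk, and at least one such prior exists. The optimal wealth and the worst-case prior are unique. For entropic penalties we characterize them by necessary and sufficient martingale conditions. For logarithmic utility, deterministic coefficients, linear impact, Gaussian signals and no jumps, we solve the large insurer's quadratic BSDE in closed form. For a constant normalized impact coefficient in that model, our bound on the impact is sharp.
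\end{abstract}

\section{Introduction}

An insurer controls her exposure through her portfolio and through the amount of business she underwrites. Zou and Cadenillas \cite{ZC} modelled the second decision by the number of policies and maximized expected utility over both. In practice the insurer may also distrust her model, and she may know more than the public does.

Distrust of the model is commonly expressed by a game in which nature selects a prior and pays a penalty. For a price-taking investor in an arbitrage-free semimartingale market, existence and duality were established by Schied \cite{Sch}; see also \cite{BF}. Entropic penalties lead to recursive utilities and quadratic backward stochastic differential equations (BSDEs) \cite{Ski,BMS}. A recent saddle point theory with entropic penalties for mean field control is given in \cite{DL}.

The study of insiders by enlargement of filtrations goes back to \cite{PK}. Biagini and {\O}ksendal \cite{BO} used forward integrals to allow an arbitrary filtration. They showed that optimality forces the noise to be a semimartingale. Related implications follow from finite utility or absence of arbitrage \cite{AI,LZ,KP,BSV}. Insiders who move the drift appear in \cite{KS06}, and informed insurers in \cite{PW,PCW}. For recent work on control with a Gaussian signal see \cite{YS}.

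Yu, Cheng and Song \cite{YCS} combined ambiguity, a general filtration, jumps and price impact; \cite{YC} is a companion paper on pure investment. Their total characterization \cite[Theorem 5.6]{YCS} lists equations that a saddle point must satisfy. It presupposes the saddle point, several differentiability and integrability properties at it, and solutions of the adjoint equations. For a large insurer they arrive at a quadratic BSDE, which they regard as solvable only numerically and leave for further study.

The existence theory for price takers does not apply to this model. A positive impact makes the drift of wealth \emph{convex} in the position. This is opposite to the concave wealth equations of \cite{CC,JS}. Moreover, no semimartingale property is given in advance. Our contributions are as follows.

\begin{itemize}
\item Under Assumptions \ref{a:coef}, \ref{a:imp}, \ref{a:U} and \ref{a:pen}, we give a necessary and sufficient condition for a saddle point to exist, and we prove uniqueness (Theorem \ref{t:main}). The filtration is arbitrary, both markets may jump, and the insurer may be large. If the utility is unbounded above, the condition says just that the upper value is finite.

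\item We derive the semimartingale property and the first-order conditions without any regularity hypothesis at the optimum (Theorems \ref{t:semi} and \ref{t:foc}, Proposition \ref{p:ham}). For entropic penalties the conditions are also sufficient (Theorem \ref{t:ent}).

\item For logarithmic utility without jumps, the criterion becomes an explicit condition on the information drift (Theorem \ref{t:cont}). We also show that no solution exists once a linear impact reaches the threshold $2\varrho=(1-\rho^2)\sigma^2$ on a time interval (Theorem \ref{t:sharp}).

\item For logarithmic utility, deterministic coefficients, linear impact and a Gaussian vector signal, we solve the large insurer's robust problem in closed form (Theorem \ref{t:closed}). A model with Poisson claims is solved as well (Corollary \ref{c:jump}).
\end{itemize}

The main step is to show that a suitable power of the attainable wealths forms a convex set, and that its optimal limit points are generated by strategies of the nonlinear model. Several tools are borrowed. The compactness and uniform integrability arguments follow Kramkov and Schachermayer \cite{KS99,KS03}. Approximating optimal wealth in the semimartingale topology is an idea of \cite{DS,Kar}. The role of the condition of no unbounded profit with bounded risk for price takers is due to Karatzas and Kardaras \cite{KK}. The equivalence of the worst-case prior uses an argument of Csisz\'ar \cite{Csi}.

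Our convexity assumptions on the impact, the utility and the penalty are not made in the necessary conditions of \cite{YCS}. We also work with predictable rather than c\`agl\`ad controls. Remark \ref{r:class} discusses the class of priors.

Section \ref{s:pre} collects the tools and Section \ref{s:model} states the problem. Section \ref{s:half} treats the insurer's half of the game, and Section \ref{s:total} the whole game. Section \ref{s:cont} concerns the model without jumps, Section \ref{s:large} gives the closed forms, and Section \ref{s:concl} concludes.

\section{The forward integral and the semimartingale topology}\label{s:pre}

Fix $T>0$. Let $W=(W^1,W^2)^\top$ be a Brownian motion and let $N^1,N^2$ be Poisson random measures with L\'evy measures $G^1,G^2$, all independent. Let $\HH=\{\cH_t\}_{0\le t\le T}$ be any filtration that satisfies the usual conditions and to which they are adapted. All measures are defined on $\cH_T$. Predictability and martingale properties refer to $\HH$. We write $h\bullet S$ for the stochastic integral and $\cE$ for the stochastic exponential.

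The forward integral $\int_0^th\,\dd^-W^i$ is the limit, uniformly in probability, of $\eps^{-1}\int_0^th_s(W^i_{(s+\eps)\wedge t}-W^i_s)\dd s$. It is linear in $h$. For a simple predictable $h$ it is the Riemann sum $h\bullet W^i$. For an adapted c\`agl\`ad $h$ it is the It\^o integral whenever $W^i$ is a semimartingale \cite{RV}. We use three further known facts.

\begin{itemize}
\item[(F1)] \cite[Theorem 1.6]{BSV}. If a continuous adapted process $S$ is not a semimartingale, there are simple predictable $h_n$ such that $\|h_n\|_\infty\to0$ and $\|(h_n\bullet S)^-\|_\infty\to0$, while $(h_n\bullet S)_T^+$ does not tend to $0$ in probability.

\item[(F2)] \cite{Em,Mem,Kar}. Semimartingales $S^n$ starting at $0$ tend to $0$ in the semimartingale topology if and only if $(h_n\bullet S^n)_T\to0$ in probability for all predictable $|h_n|\le1$. This implies $[S^n]_T\to0$ in probability. The topology is complete. The maps $S\mapsto f(S)$, for $f\in C^2$, and $(S',S)\mapsto S'_-\bullet S$ are continuous. The set of stochastic integrals with respect to a fixed $\R^d$-valued semimartingale is closed.

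\item[(F3)] \cite[Lemma A1.1]{DS}. Every sequence in a convex set of nonnegative random variables that is bounded in probability has forward convex combinations converging a.s.\ to a finite limit.
\end{itemize}

\section{Model formulation}\label{s:model}

The market is that of \cite{YCS}. The interest rate is $r$ and the premium per policy is $\lambda$. The stock and the risk per policy have the differentials
\begin{align*}
&\frac{\dd S_t}{S_{t-}}=\mu(t,\pi_t)\dd t+\sigma_t\dd^-W^1_t+\int\gamma_1(t,z)\tilde N^1(\dd^-t,\dd z),\\
&a_t\dd t+b_t\dd^-\bar W_t+\int\gamma_2(t,z)\tilde N^2(\dd^-t,\dd z),
\end{align*}
respectively. Here $\bar W=\rho W^1+\sqrt{1-\rho^2}W^2$ with $|\rho|<1$, and $\tilde N^i=N^i-G^i(\dd z)\dd t$. A strategy $u=(\pi,\kappa)^\top$ consists of the proportion of wealth in the stock and the liability ratio.

\begin{assumption}\label{a:coef}
The coefficients are predictable, $\sigma$ and $b$ are c\`agl\`ad, and $\int_0^T|r_t|\dd t$ is bounded. We have $\gamma_1>-1$, $\gamma_2\ge0$ and $\sigma\ge\epsilon_0$ for a constant $\epsilon_0>0$. Either $b\ge\epsilon_0$, or $b\equiv0$ and $\rho=0$. Almost surely,
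\[
\int_0^T\big(|\mu(t,0)|+|\lambda_t-a_t|\big)\dd t+\sum_{i=1}^2\int_0^T\!\!\int|\gamma_i(t,z)|\big(G^i(\dd z)\dd t+N^i(\dd t,\dd z)\big)<\infty .
\]
\end{assumption}

Put $I_t(x)=x(\mu(t,x)-\mu(t,0))$ and
\[
\beta_t=\begin{pmatrix}\mu(t,0)-r_t-\int\gamma_1(t,z)G^1(\dd z)\\ \lambda_t-a_t+\int\gamma_2(t,z)G^2(\dd z)\end{pmatrix},
\qquad c_t=\begin{pmatrix}\sigma_t^2&-\rho\sigma_tb_t\\-\rho\sigma_tb_t&b_t^2\end{pmatrix}.
\]
Note that
\begin{equation}\label{e:c}
u^\top cu=(1-\rho^2)\sigma^2\pi^2+(\rho\sigma\pi-b\kappa)^2 .
\end{equation}
The first term is the part of the variance that cannot be hedged by underwriting.

\begin{assumption}\label{a:imp}
The function $\mu(t,\cdot)$ is $C^1$, and $|\partial_x\mu(t,x)|\le K\sigma_t^2$ for a constant $K$. There is a constant $p\in(0,1]$ such that $x\mapsto I_t(x)-\frac12(1-p)(1-\rho^2)\sigma_t^2x^2$ is concave.
\end{assumption}

Thus $|I_t(x)|\le K\sigma_t^2x^2$ and $|I_t'(x)|\le2K\sigma_t^2|x|$. By \eqref{e:c}, the function $u\mapsto I_t(\pi)-\frac12(1-p)u^\top c_tu$ is concave. For a small insurer, $I=0$ and we may take $p=1$. For the linear impact $\mu(t,x)=\mu_0(t)+\varrho_tx$ with $|\varrho|\le K\sigma^2$, the assumption means that
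\begin{equation}\label{e:k}
k_t:=\frac{2\varrho_t}{(1-\rho^2)\sigma_t^2}\le1-p .
\end{equation}

As in \cite{YCS}, the wealth is $X^u_t=X_0\exp(\int_0^tr_s\dd s+L^u_t)$, where $X_0>0$ is a constant and
\begin{equation}\label{e:Lf}
\begin{aligned}
L^u_t={}&\int_0^t\big(\beta\cdot u+I(\pi)-\tfrac12u^\top cu\big)\dd s+\int_0^t\sigma\pi\,\dd^-W^1-\int_0^tb\kappa\,\dd^-\bar W\\
&+\int_0^t\!\!\int\ln(1+\pi\gamma_1)\,\dd N^1+\int_0^t\!\!\int\ln(1-\kappa\gamma_2)\,\dd N^2 .
\end{aligned}
\end{equation}
The following property is \emph{not} assumed.
\begin{itemize}
\item[(S)] $W^1$ is an $\HH$-semimartingale, and so is $W^2$ unless $b\equiv0$.
\end{itemize}
When (S) holds, the excess returns form the semimartingale $R=(R^1,R^2)^\top$ given by
\[
R^1=\int\beta^1\dd t+\sigma\bullet W^1+\iint\gamma_1\dd N^1,\qquad
R^2=\int\beta^2\dd t-b\bullet\bar W-\iint\gamma_2\dd N^2,
\]
and \eqref{e:Lf} becomes
\begin{equation}\label{e:L}
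\begin{aligned}
L^u&=\ln\cE(u\bullet R)+\int I(\pi)\dd t\\
&=u\bullet R+\int\big(I(\pi)-\tfrac12u^\top cu\big)\dd t+\sum\big(\ln(1+u\cdot\Delta R)-u\cdot\Delta R\big).
\end{aligned}
\end{equation}

\begin{definition}\label{d:A1}
The \emph{elementary} strategies are $(h/\sigma,0)$ and, if $b\ge\epsilon_0$, also $(0,-h/b)$, where $h$ is simple predictable and $0\le h\le\epsilon_0/2$.

If (S) fails, $\cA_1$ is any convex class of predictable strategies that contains the elementary ones and on which \eqref{e:Lf} is defined. If (S) holds, $\cA_1$ is the class of all predictable $R$-integrable $u$ with $u\cdot\Delta R>-1$, and $L^u$ is given by \eqref{e:L}.

Under (S), we say that there is \emph{no unbounded profit with bounded risk} (NUPBR) if $\{\cE(u\bullet R)_T:u\in\cA_1\}$ is bounded in probability.
\end{definition}

NUPBR is the usual condition for a price taker. It does not involve the impact or the preferences.

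\begin{assumption}\label{a:U}
The function $\hU(y):=U(y^{1/p})$ is strictly increasing, strictly concave and $C^1$ on $(0,\infty)$, and $\hU'(0+)=\infty$. There are constants $q\in(0,1)$ and $C_U$ such that $\hU^+(sy)\le s^q(\hU^+(y)+C_U)$ for all $s\ge1$ and $y>0$.
\end{assumption}

This covers $U=\ln$ for every $p$, and $U(x)=x^\gamma/\gamma$ for $0\ne\gamma<p$. For $p=1$ it covers all Inada utilities with asymptotic elasticity below one \cite[Lemma 6.3]{KS99}. We put $\hU(0)=\hU(0+)$. Let $H$ denote relative entropy.

\begin{assumption}\label{a:pen}
The penalty of a prior $Q\ll\PP$ is $\alpha(Q)=\eta H(Q|\PP)+\alpha_0(Q)$. Here $\eta>0$, and $\alpha_0$ is $[0,\infty]$-valued, convex and lower semicontinuous in total variation.
\end{assumption}

\begin{example}[Entropic penalties]\label{x:ent}
Let $\cG\subset\cH_0$ be a $\sigma$-field. Put $\alpha_\cG(Q)=\eta H(Q|\PP)$ if $Q=\PP$ on $\cG$, and $\alpha_\cG(Q)=\infty$ otherwise. For $\cG=\cH_0$, nature cannot alter the law of the initial information.
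\end{example}

\begin{example}[The priors of \cite{YCS}]\label{x:YCS}
Suppose that $W$ is a semimartingale. Let $M^1,M^2$ be the components of its martingale part, and put $\nu_1=\nu_2=1$. Suppose that the processes counting the jumps of $N^1,N^2$ are finite and have $\HH$-intensities $\nu_3,\nu_4$. Let $M^3,M^4$ be their compensated versions. Components that nature does not distort are simply omitted.

The priors $Q^v$ have the density processes $\cE(v\bullet M)$, where $v=(\theta_1,\dots,\theta_4)$, and the penalty is $\E_{Q^v}\int_0^Tg(t,v_t)\dd t$. Let $g=\eta g_e+g_0$, where
\[
g_e(t,v)=\tfrac12(\theta_1^2+\theta_2^2)+\sum_{j=3,4}\nu_j(t)\big((1+\theta_j)\ln(1+\theta_j)-\theta_j\big).
\]
Let $g_0\ge0$ be a predictable field that is convex and lower semicontinuous in $v$, and independent of $\theta_j$ where $\nu_j=0$. Appendix \ref{s:app} shows that this penalty is of the form in Assumption \ref{a:pen}. No martingale representation property is needed. All explicit examples in \cite{YCS} have $g=g_e$.
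\end{example}

An expectation is set to $-\infty$ if the negative part is not integrable. For $\alpha(Q)<\infty$ define
\[
J(u,Q)=\E_QU(X^u_T)+\alpha(Q),\qquad\Phi(Q)=\sup_{u\in\cA_1}J(u,Q),
\]
and let $\cA_2=\{Q\sim\PP:\alpha(Q)<\infty,\ \Phi(Q)<\infty\}$. Taking $u=0$ shows that $\Phi>-\infty$.

\begin{problem}\label{pb}
Find $(u^*,Q^*)\in\cA_1\times\cA_2$ such that $J(u,Q^*)\le J(u^*,Q^*)\le J(u^*,Q)$ for all $(u,Q)\in\cA_1\times\cA_2$. The value is $V=J(u^*,Q^*)$.
\end{problem}

\begin{remark}\label{r:class}
A prior with $\Phi(Q)=\infty$ cannot belong to a saddle point of finite value. Our necessity and uniqueness statements therefore remain true if such priors are admitted. We do not claim the right-hand saddle inequality against them for a general $\alpha_0$. There are no such priors when $U$ is bounded above, and Theorem \ref{t:ent} covers them when $\alpha=\alpha_\cG$.
\end{remark}

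The four assumptions are in force from now on, unless we say otherwise.

\section{A half characterization: the insurer's best response}\label{s:half}

Throughout this section $Q\sim\PP$ is fixed, and the penalty plays no role. We call $u\in\cA_1$ a \emph{best response} if it maximizes $\E_QU(X_T^u)$ and the maximum is finite.

\begin{theorem}\label{t:semi}
Let Assumptions \ref{a:coef} and \ref{a:imp} hold, and let $U$ be any continuous strictly increasing function. If a best response exists, then (S) holds. The same is true if $U(\infty)=\infty$ and $\sup_u\E_QU(X^u_T)<\infty$.
\end{theorem}

\begin{proof}
Suppose that $W^1$ is not a semimartingale. Rescaling a subsequence in (F1), we find $c_0>0$ and simple predictable $h_n$ with
\[
|h_n|\le\epsilon_0/4,\qquad h_n\bullet W^1\ge-1,\qquad\PP\big((h_n\bullet W^1)_T\ge n^2\big)\ge c_0 .
\]
The process $|W^1|+\int|\beta^1|\dd t+\iint\gamma_1^-\dd N^1$ has jumps of size at most $1$. Let $\tau$ be the first time it exceeds a given level, capped at $T$. Choose the level so that $\PP(\tau<T)\le c_0/2$.

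Let $u_n=(\pi_n,0)$ with $\sigma\pi_n=(\epsilon_0/4+h_n)1_{(0,\tau]}$. This strategy is elementary and $0\le\pi_n\le\frac12$, so $\ln(1+\pi_n\gamma_1)\ge-\gamma_1^-$. By \eqref{e:Lf}, $L^{u_n}_T\ge(h_n\bullet W^1)_\tau-C$ with a constant $C$ independent of $n$. Hence there are a constant $x_*>0$ and events $A_n$ with
\begin{equation}\label{e:un}
X^{u_n}_T\ge x_*\exp(n^21_{A_n}),\qquad\inf_nQ(A_n)=:c_1>0 .
\end{equation}
If $b\ge\epsilon_0$ and $\bar W$ is not a semimartingale, the same construction with $u_n=(0,\kappa_n)$ gives \eqref{e:un}. In that case $\kappa_n\le0$, so the jump term is nonnegative. Thus \eqref{e:un} holds whenever (S) fails. This proves the last assertion.

Now let $u$ be a best response and assume \eqref{e:un}. Put $\bar u_n=(1-\frac1n)u+\frac1nu_n$ and $X'_n=(X^u_T)^{1-1/n}x_*^{1/n}$. The expression \eqref{e:Lf} is concave in the strategy, so $X_T^{\bar u_n}\ge X'_n\exp(n1_{A_n})$. Since $X_n'$ lies between $X^u_T$ and $x_*$, dominated convergence gives $\E_QU(X'_n)\to\E_QU(X^u_T)$.

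Choose $l$ such that $x_*\in[1/l,l]$ and $Q(X^u_T\notin[1/l,l])\le c_1/2$. For large $n$,
\[
\E_QU(X_T^{\bar u_n})\ge\E_QU(X'_n)+\tfrac12c_1\big(U(2l)-U(l)\big).
\]
This contradicts the optimality of $u$.
\end{proof}

For the rest of this section assume (S). Define
\[
\cC=\{Y:0\le Y\le(X^u_T)^p\text{ for some }u\in\cA_1\},
\]
and let $\bar\cC$ be its closure in probability. Taking $u=0$ shows that $\cC$ contains a constant $\uy>0$. For $u\in\cA_1$ put
\begin{equation}\label{e:m}
m^u=R+\int\big((I'(\pi),0)^\top-cu\big)\dd t-\sum\frac{u\cdot\Delta R}{1+u\cdot\Delta R}\,\Delta R .
\end{equation}
Its components are the processes $m_1,m_2$ of \cite[Theorem 4.3]{YCS}. Every $R$-integrable process is $m^u$-integrable. This follows from the Cauchy--Schwarz inequality, because $1+u\cdot\Delta R$ is pathwise bounded away from $0$.

\begin{lemma}\label{l:conv}
Let $u,u'\in\cA_1$.
\begin{itemize}
\item[(a)] If $w$ is predictable with values in $[0,1]$, then $u^w=wu+(1-w)u'$ belongs to $\cA_1$, and $L^{u^w}\ge w\bullet L^u+(1-w)\bullet L^{u'}$.
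\item[(b)] The set $\cC$ is convex.
\item[(c)] Let $M=(u'-u)\bullet m^u$. Then $\Delta M>-1$, and
\begin{equation}\label{e:ratio}
\frac{X^{u'}}{X^u}=\cE(M)\exp\int\big(I(\pi')-I(\pi)-I'(\pi)(\pi'-\pi)\big)\dd t,\qquad
\Big(\frac{X^{u'}}{X^u}\Big)^p\le\cE(pM).
\end{equation}
\item[(d)] There is $\delta\in(0,1)$, independent of $u$, such that
\[
pL^u\le\ln\cE(pu\bullet R),\qquad L^{\delta u}\ge\delta\ln\cE(u\bullet R).
\]
In particular, NUPBR holds if and only if $\cC$ is bounded in probability.
\end{itemize}
\end{lemma}

\begin{proof}
(a) In the second line of \eqref{e:L}, the first term is linear in $u$. The integrand and the summands of the other two terms are concave in $u$.

(b) By It\^o's formula, $\exp(pL^u)=\cE(S^u)$, where
\[
S^u=pu\bullet R+p\int\big(I(\pi)-\tfrac12(1-p)u^\top cu\big)\dd t+\sum\big((1+u\cdot\Delta R)^p-1-pu\cdot\Delta R\big).
\]
Fix $s\in(0,1)$. Put $O=s\cE(S^u)+(1-s)\cE(S^{u'})$ and $w=s\cE(S^u)_-/O_-$. Then $O=\cE(S)$ with $S=w\bullet S^u+(1-w)\bullet S^{u'}$, and $\Delta S>-1$. By Assumption \ref{a:imp} and the concavity of $x^p$, the process $A=S^{u^w}-S$ is nondecreasing. Therefore
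\[
\cE(S^{u^w})=\cE(S)\,\cE\big((1+\Delta S)^{-1}\bullet A\big)\ge O .
\]

(c) Let $d=u'-u$. We have $1+\Delta M=(1+u'\cdot\Delta R)/(1+u\cdot\Delta R)>0$ and $[M]^c=\int d^\top cd\,\dd t$. Subtracting the expressions \eqref{e:L} for $u'$ and $u$ gives the identity. By Assumption \ref{a:imp} and \eqref{e:c}, the integrand in \eqref{e:ratio} is at most $\frac12(1-p)d^\top cd$. Using $p\ln(1+x)\le\ln(1+px)$, we obtain
\[
p(L^{u'}-L^u)\le pM-\tfrac12p^2[M]^c+\sum\big(\ln(1+p\Delta M)-p\Delta M\big)=\ln\cE(pM).
\]

(d) The first inequality is (c) with base point $0$, since $m^0=R$. For the second, concavity of the logarithm and \eqref{e:c} give
\[
L^{\delta u}\ge\delta\ln\cE(u\bullet R)+\Big(\frac{\delta(1-\delta)}2-\frac{K\delta^2}{1-\rho^2}\Big)\int u^\top cu\,\dd t .
\]
The bracket is nonnegative for small $\delta$.
\end{proof}

\begin{lemma}\label{l:foc}
Let $\mathcal D$ be $\cC$ or $\bar\cC$. Suppose that $Y^*$ maximizes $\E_Q\hU(Y)$ over $\mathcal D$ and that the maximum is finite. Then $Y^*>0$ and $Y^*\hU'(Y^*)\in L^1(Q)$. The probability $\hQ$ whose $Q$-density is proportional to $Y^*\hU'(Y^*)$ satisfies
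\begin{equation}\label{e:num}
\E_{\hQ}[Y/Y^*]\le1,\qquad Y\in\mathcal D .
\end{equation}
\end{lemma}

\begin{proof}
Let $Y\in\mathcal D$ be bounded away from $0$. The quotients $\eps^{-1}(\hU(Y^*+\eps(Y-Y^*))-\hU(Y^*))$ have nonpositive expectation. They dominate the integrable variable $\hU(Y)-\hU(Y^*)$, and they increase as $\eps\downarrow0$. Hence their limit $\hU'(Y^*)(Y-Y^*)$ is integrable with nonpositive expectation.

Take $Y=\uy$. Since $\hU'(0+)=\infty$, we get $Y^*>0$. Splitting on $\{Y^*\le\uy/2\}$ shows that $\hU'(Y^*)$ is integrable, and hence so is $Y^*\hU'(Y^*)$. This gives \eqref{e:num} for $Y$ bounded away from $0$. For a general $Y$, apply it to $(1-\eps)Y+\eps\uy$ and let $\eps\downarrow0$.
\end{proof}

We can now state the insurer's optimality condition.
\begin{itemize}
\item[(M)] The variables $U(X^u_T)$ and $X^u_TU'(X^u_T)$ are $Q$-integrable. Under the probability $\hQ$ whose $Q$-density is proportional to $X^u_TU'(X^u_T)$, the process $(u'-u)\bullet m^u$ is a local supermartingale for every $u'\in\cA_1$.
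\end{itemize}

\begin{theorem}\label{t:foc}
A strategy $u\in\cA_1$ is a best response if and only if (M) holds. In that case NUPBR holds, and all best responses have the same wealth process.
\end{theorem}

\begin{proof}
Put $Y^*=(X^u_T)^p$ and note that $pY^*\hU'(Y^*)=X^u_TU'(X^u_T)$.

Assume (M), and let $M=(u'-u)\bullet m^u$. Then $\cE(pM)$ is a positive local $\hQ$-supermartingale, hence a supermartingale. So \eqref{e:ratio} gives \eqref{e:num} on $\cC$. Optimality follows from $\hU(Y)\le\hU(Y^*)+\hU'(Y^*)(Y-Y^*)$.

Conversely, let $u$ be a best response. Lemma \ref{l:foc} gives the integrability in (M) and \eqref{e:num}. Thus $\cC$ is bounded in probability, and NUPBR holds. Let $s<t$ and $A\in\cH_s$. Applying \eqref{e:num} to the strategy $u+1_A1_{(s,t]}(u'-u)$ shows that
\begin{equation}\label{e:super}
(X^{u'}/X^u)^p\ \text{ is a $\hQ$-supermartingale for every }u'\in\cA_1 .
\end{equation}

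For $0<\eps\le\frac12$ put $M^\eps=\eps^{-1}(L^{u+\eps(u'-u)}-L^u)$. By concavity, $M^\eps$ increases as $\eps\downarrow0$. By \eqref{e:ratio} and dominated convergence, its limit is $M=(u'-u)\bullet m^u$. Also,
\[
\Delta M^{1/2}=2\ln(1+\Delta M/2)\ge-2\ln2 .
\]
Let $\tau_n$ be the first time that $M^{1/2}<-n$, capped at $T$. All the processes $M^\eps$ stopped at $\tau_n$ are bounded below by $-n-2\ln2$. By \eqref{e:super} and Jensen's inequality they are $\hQ$-supermartingales. By monotone convergence, so is $M$ stopped at $\tau_n$. This proves (M).

Finally, two best responses have the same terminal wealth, by strict concavity on the convex set $\cC$. The supermartingale in \eqref{e:super} then starts and ends at $1$, so it is constant.
\end{proof}

\begin{remark}
Suppose that $u$ is interior, in the sense that $u\pm(h,0)$ and $u\pm(0,h)$ belong to $\cA_1$ for some predictable $h>0$. Then (M) implies that $h\bullet m^u$ is a local $\hQ$-martingale. This is a local version of \cite[Theorem 4.3]{YCS}. Condition (M) also covers optima on the boundary imposed by the jumps.
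\end{remark}

\begin{theorem}\label{t:ex}
Assume NUPBR and $\sup_u\E_QU(X^u_T)<\infty$. Then $\{\hU^+(Y):Y\in\bar\cC\}$ is $Q$-uniformly integrable, and a best response $u$ exists. Moreover, $(X^u_T)^p$ is the unique maximizer of $\E_Q\hU(Y)$ over $\bar\cC$.
\end{theorem}

\begin{proof}
\emph{Step 1: uniform integrability.} For $Y\in\cC$ put $Y'=(Y+\uy)/2\in\cC$. Then
\[
\hU^+(Y)\le2^q\big(\hU(Y')+|\hU(\uy/2)|+C_U\big).
\]
So the family is bounded in $L^1(Q)$ on $\cC$, and by Fatou's lemma also on $\bar\cC$. If it were not uniformly integrable, there would be $\eps>0$, variables $Y_j\in\bar\cC$ and disjoint events $A_j$ with $\E_Q[\hU^+(Y_j)1_{A_j}]\ge\eps$. With $\bar Y_n=\frac1n\sum_{j\le n}Y_j\in\bar\cC$, this gives
\[
n\eps\le\E_Q\hU^+(n\bar Y_n)\le n^q\big(\E_Q\hU^+(\bar Y_n)+C_U\big),
\]
which is false for large $n$. Hence $Y\mapsto\E_Q\hU(Y)$ is upper semicontinuous on $\bar\cC$ for convergence in probability.

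\emph{Step 2: a maximizer in $\bar\cC$.} The suprema over $\cC$ and $\bar\cC$ agree. Indeed, if $Y_n\in\cC$ tend to $Y$, apply Fatou's lemma to $\hU((1-\eps)Y_n+\eps\uy)$, use concavity, and let $\eps\downarrow0$. By (F3) and Step 1, there is a maximizer $Y^*\in\bar\cC$. It is unique by strict concavity. Let $\hQ$ be given by Lemma \ref{l:foc}.

Choose $u_n\in\cA_1$ such that $\Gamma_n=(X^{u_n}_T)^p/Y^*$ satisfies $\liminf\Gamma_n\ge1$ a.s. Since $\E_{\hQ}\Gamma_n\le1$, we have $\Gamma_n\to1$ in $L^1(\hQ)$.

\emph{Step 3: the processes $L^{u_n}$ form a Cauchy sequence.} Let $|h|\le1$ be predictable, and put $D=(h\bullet(L^{u_n}-L^{u_l}))_T$. Apply Lemma \ref{l:conv}(a) to $u_n,u_l$ with $w=(1\pm h)/2$. This shows that both variables $Y^*\sqrt{\Gamma_n\Gamma_l}\exp(\pm pD/2)$ belong to $\cC$. Averaging \eqref{e:num} over the two signs yields
\[
\E_{\hQ}\Big[\sqrt{\Gamma_n\Gamma_l}\,\big(\cosh(pD/2)-1\big)\Big]\le1-\E_{\hQ}\sqrt{\Gamma_n\Gamma_l}.
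\]
The right side does not depend on $h$ and tends to $0$ as $n,l\to\infty$. So $D\to0$ in probability, uniformly in $h$. Thus $(L^{u_n})$ is Cauchy in the semimartingale topology.

\emph{Step 4: the limit comes from a strategy.} By \eqref{e:c},
\[
(1-\rho^2)\int_0^T\sigma^2(\pi_n-\pi_l)^2\dd t\le[L^{u_n}-L^{u_l}]_T\to0
\]
in probability. Also,
\begin{equation}\label{e:Ilip}
|I(\pi_n)-I(\pi_l)|\le2K\sigma^2(|\pi_n|+|\pi_l|)\,|\pi_n-\pi_l| .
\end{equation}
Hence the processes $\int I(\pi_n)\dd t$ are Cauchy in total variation, in probability. By \eqref{e:L} and (F2), the processes $\tilde L^n=\ln\cE(u_n\bullet R)$ converge in the semimartingale topology to some $\tilde L$. By (F2) again,
\[
u_n\bullet R=\exp(-\tilde L^n_-)\bullet\exp(\tilde L^n)\longrightarrow\exp(-\tilde L_-)\bullet\exp(\tilde L),
\]
and the limit equals $u\bullet R$ for some $R$-integrable $u$. Since $\cE(u\bullet R)=\exp(\tilde L)>0$, we have $u\in\cA_1$.

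Finally, $[(u_n-u)\bullet R]_T\to0$. Together with \eqref{e:c} and \eqref{e:Ilip}, this gives $\int_0^TI(\pi_n)\dd t\to\int_0^TI(\pi)\dd t$. Therefore $L^{u_n}_T\to L^u_T$ and $(X^u_T)^p=Y^*$.
\end{proof}

\section{A total characterization of the robust optimal strategy}\label{s:total}

\begin{theorem}\label{t:main}
Under Assumptions \ref{a:coef}, \ref{a:imp}, \ref{a:U} and \ref{a:pen}, Problem \ref{pb} has a solution if and only if
\[
\text{(i) (S) holds,}\qquad\text{(ii) NUPBR holds,}\qquad\text{(iii) }\cA_2\ne\emptyset .
\]
In that case the prior $Q^*$ and the process $X^{u^*}$ are unique. The prior $Q^*$ is the minimizer of $\Phi$ on $\cA_2$, and $u^*$ is characterized by (M) with $Q=Q^*$. If $U(\infty)=\infty$, then (iii) alone is necessary and sufficient.
\end{theorem}

\begin{proof}
Necessity follows from Theorems \ref{t:semi} and \ref{t:foc}.

If $U(\infty)=\infty$, then (iii) implies (i) by Theorem \ref{t:semi}. It also implies (ii). Indeed, if $\cC$ were unbounded in probability, then $\E_Q\hU((Y+\uy)/2)$ would be unbounded over $Y\in\cC$ for every $Q\sim\PP$.

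Now assume (i)--(iii).

\emph{Step 1: a worst-case prior.} Let $\cC_b$ consist of those $Y\in\cC$ that are bounded and bounded away from $0$. For $Q\ll\PP$ put
\[
\Psi_0(Q)=\alpha_0(Q)+\sup_{Y\in\cC_b}\E_Q\hU(Y),\qquad\Psi(Q)=\eta H(Q|\PP)+\Psi_0(Q).
\]
Approximating $Y\in\cC$ by $((1-\eps)Y+\eps\uy)\wedge n$ shows that $\Psi=\Phi$ on the equivalent priors of finite penalty. The function $\Psi_0$ is convex, lower semicontinuous, and bounded below by $\hU(\uy)$. So the sublevel sets of $\Psi$, viewed as sets of densities, are convex, closed and uniformly integrable. They are thus weakly compact in $L^1(\PP)$. By (iii), $\Psi$ attains a finite minimum $V$ at some $Q^*$. The minimizer is unique because entropy is strictly convex.

\emph{Step 2: $Q^*$ is equivalent to $\PP$.} Take $Q\in\cA_2$. Let $Z,Z^*$ be the densities of $Q,Q^*$, and let $f(z)=z\ln z$. Minimality and convexity give
\[
0\le\Psi_0(Q)-\Psi_0(Q^*)+\eta\,\E\,\frac{f(Z^*+\eps(Z-Z^*))-f(Z^*)}{\eps},\qquad0<\eps<1 .
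\]
The quotient is at most $f(Z)-f(Z^*)\in L^1(\PP)$. On $\{Z^*=0\}$ it equals $Z\ln(\eps Z)$, which tends to $-\infty$. Hence $\PP(Z^*=0)=0$ and $Q^*\in\cA_2$.

\emph{Step 3: the saddle inequalities.} Let $u^*$ be a best response to $Q^*$, which exists by Theorem \ref{t:ex}. Put $Y^*=(X_T^{u^*})^p$. For $Y\in\bar\cC$ write $j(Y,Q)=\E_Q\hU(Y)+\alpha(Q)$.

Fix $Q\in\cA_2$. The prior $Q_n=(1-\frac1n)Q^*+\frac1nQ$ belongs to $\cA_2$ by convexity. Let $Y_n\in\cC$ be optimal for $Q_n$. Then
\[
V\le\Phi(Q_n)=j(Y_n,Q_n)\le(1-\tfrac1n)\,j(Y_n,Q^*)+\tfrac1n\,j(Y_n,Q).
\]
Since $j(Y_n,Q^*)\le V$, we get $j(Y_n,Q)\ge V$. Since $j(Y_n,Q)\le\Phi(Q)<\infty$, we get $j(Y_n,Q^*)\to V$.

By (F3), forward convex combinations of the $Y_n$ converge a.s.\ to some $Y\in\bar\cC$. The functions $j(\cdot,Q^*)$ and $j(\cdot,Q)$ are concave, and they are upper semicontinuous by Theorem \ref{t:ex}. So $j(Y,Q^*)\ge V$ and $j(Y,Q)\ge V$. The first inequality forces $Y=Y^*$. The second then reads $J(u^*,Q)\ge V=J(u^*,Q^*)$.

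\emph{Step 4: uniqueness.} For any solution $(u,Q)$ and any $Q'\in\cA_2$ we have
\[
\Phi(Q)=J(u,Q)\le J(u,Q')\le\Phi(Q').
\]
Hence $Q=Q^*$, and $u$ is a best response to $Q^*$. Theorem \ref{t:foc} completes the proof.
\end{proof}

If $b\ge\epsilon_0$, then $c$ is invertible. The strategy $u^*$ is then itself unique $\dd t\times\PP$-a.e., as one sees from the quadratic variation of the difference of two log-wealths.

For entropic penalties, nature's half of the game is also explicit.

\begin{theorem}\label{t:ent}
Let $\alpha=\alpha_\cG$ and assume (S). Let $u\in\cA_1$ and $Q\sim\PP$ with $\alpha(Q)<\infty$. Then $(u,Q)$ solves Problem \ref{pb} if and only if (M) holds and
\begin{equation}\label{e:Theta}
\Theta:=U(X^u_T)+\eta\ln\frac{\dd Q}{\dd\PP}\quad\text{is $\cG$-measurable.}
\end{equation}
In that case $V=\E\Theta$, and $J(u,Q')=V+\eta H(Q'|Q)$ for every $Q'$ with $\alpha(Q')<\infty$.

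If $\cG$ is trivial, Problem \ref{pb} has a solution if and only if (S) and NUPBR hold.
\end{theorem}

\begin{proof}
Let $(u,Q)$ be a solution. Then (M) holds and $\Theta\in L^1(Q)$. Let $h$ be bounded with $\E_Q[h|\cG]=0$. For small $|\eps|$, the prior $(1+\eps h)Q$ belongs to $\cA_2$; here we use the bound on $\hU^+$ from Theorem \ref{t:ex}. Differentiating $J(u,(1+\eps h)Q)$ at $\eps=0$ gives $\E_Q[h\Theta]=0$. Taking $h=1_A-Q(A|\cG)$ for all events $A$ yields \eqref{e:Theta}.

Conversely, (M) shows that $u$ is a best response to $Q$, so $Q\in\cA_2$. Let $Z=\dd Q/\dd\PP$ and $\alpha(Q')<\infty$. Since $Q'=Q=\PP$ on $\cG$, we have $\E_{Q'}\Theta=\E\Theta\in\R$. The entropy inequality gives
\[
\E_{Q'}(\ln Z)^+\le H(Q'|\PP)+\ln\E[Z\vee1]<\infty .
\]
Therefore
\[
J(u,Q')=\E\Theta-\eta\E_{Q'}\ln Z+\eta H(Q'|\PP)=\E\Theta+\eta H(Q'|Q).
\]

For the last assertion we must derive (iii) from (i) and (ii). Apply Theorem \ref{t:ex} and Lemma \ref{l:foc} under $\PP$ to the auxiliary utility $\hU(y)=-1/y$. This gives $Y^*>0$ with $\sup_{Y\in\cC}\E[Y/(Y^*)^2]<\infty$. Let $Q$ have density proportional to $1\wedge(Y^*)^{-2}$. Then $Q\sim\PP$ has finite entropy, and $\cC$ is bounded in $L^1(Q)$. The original $\hU$ lies below an affine function, so $Q\in\cA_2$.
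\end{proof}

For the priors of Example \ref{x:YCS}, we next recover the Hamiltonian equation $\nabla_vH^*=0$ of \cite[Theorem 5.4]{YCS}. The adjoint process is constructed rather than assumed.

\begin{proposition}\label{p:ham}
In Example \ref{x:YCS}, let $g(t,\cdot)$ be finite and $C^1$ on $\R^2\times(-1,\infty)^2$. Let $(u^*,Q^*)$ be a solution, with $Q^*=Q^{v^*}$. Put
\[
\Theta_t=\E_{Q^*}\Big[U(X^{u^*}_T)+\int_0^Tg(s,v^*_s)\dd s\,\Big|\,\cH_t\Big].
\]
Let $w_j=1$ for $j=1,2$ and $w_j=1+\theta_j^*$ for $j=3,4$. There are predictable sets $D_n$ increasing to $[0,T]\times\Omega$ such that, for all $n$ and $j$, the process
\[
\int1_{D_n}\big(\dd[\Theta,M^j]+w_j\,\partial_jg(t,v^*)\dd t\big)
\]
is a local $Q^*$-martingale. In particular, if $[\Theta,M^j]=q_j\bullet[M^j]$ with $q_j$ predictable, then $\partial_jg(t,v^*)+\nu_jq_j=0$ a.e.
\end{proposition}

\begin{proof}
Let $D_n$ be the set on which $|v^*|\le n$, $w_3\wedge w_4\ge1/n$, and $|\nabla g|\le n$ on the ball of radius $1/(2n)$ about $v^*$. The process $B=1_{D_n}\bullet(M^j-\int\theta_j^*\nu_j\dd t)$ is a local $Q^*$-martingale with bounded jumps. Let $\tau$ be any stopping time for which $B^\tau$ is bounded.

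For small $|\eps|$, Yor's product formula shows that $(1+\eps B_\tau)Q^*=Q^{v^\eps}$. Here $v^\eps$ is obtained from $v^*$ by adding $\eps w_j1_{D_n}1_{[0,\tau]}/(1+\eps B_-)$ to the $j$th component. This prior belongs to $\cA_2$, and
\[
J(u^*,Q^{v^\eps})=\E_{Q^*}\Big[(1+\eps B_\tau)U(X_T^{u^*})+\int_0^T(1+\eps B^\tau_t)\,g(t,v^\eps_t)\dd t\Big].
\]
By the choice of $D_n$ we may differentiate under the integrals at $\eps=0$. We obtain
\[
\E_{Q^*}\Big[B_\tau\Theta_\tau+\int_0^\tau1_{D_n}w_j\,\partial_jg(t,v^*)\dd t\Big]=0 .
\]
As $\tau$ is arbitrary, $B\Theta+\int1_{D_n}w_j\partial_jg\,\dd t$ is a local $Q^*$-martingale. So is $B\Theta-[B,\Theta]$, which gives the first claim. The second follows because the $Q^*$-compensator of $[M^j]$ is $\int w_j\nu_j\dd t$.
\end{proof}

Our criterion does not ask the compensators of $N^1,N^2$ to be absolutely continuous. That property is among the conclusions of \cite[Theorem 4.6]{YCS}. The next example shows that it does not follow from optimality when jumps of both signs occur.

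\begin{example}
Let $r=\mu=\rho=0$, $\sigma=b=1$, $\lambda-a=2$ and $G^2=0$. Let $G^1=\delta_1+\delta_{-1}$ and $\gamma_1(t,\pm1)=\pm\frac12$. Enlarge the natural filtration at time $0$ by the jump times of $N^1$, but not by the signs of the jumps. The compensator of $N^1$ is then purely atomic in time.

Take $U=\ln$, $\alpha=\alpha_{\cH_0}$ with $\eta=1$, $u=(0,1)$ and $\dd Q/\dd\PP=\cE(W^2)_T$. Then $m^u_t=(R^1_t,\,t-W^2_t)$ is a local $Q$-martingale. An integral with respect to a local martingale is again one if its jumps are bounded below \cite{AS}. So (M) holds. Moreover $\Theta=\ln X_0+T$. By Theorem \ref{t:ent}, $(u,Q)$ is a saddle point.
\end{example}

\section{The case without jumps}\label{s:cont}

Let $G^1=G^2=0$ and $b\ge\epsilon_0$. Put $\iota=(\mu(\cdot,0)-r)/\sigma$ and
\[
\Sigma=\begin{pmatrix}\sigma&-\rho b\\0&-\sqrt{1-\rho^2}\,b\end{pmatrix},\qquad
\zeta=\Big(\iota,\ -\frac{\lambda-a+\rho b\iota}{\sqrt{1-\rho^2}\,b}\Big)^\top .
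\]
Then $c=\Sigma^\top\Sigma$, and $\Sigma^{-1}$ is bounded. Under (S) we have $\dd R=\Sigma^\top(\dd W+\zeta\dd t)$. Consider the following condition.
\begin{itemize}
\item[(D)] $W=W_\cH+\int\phi\,\dd t$ for an $\HH$-Brownian motion $W_\cH$ and a predictable $\phi$, and $\Xi:=\int_0^T|\zeta+\phi|^2\dd t<\infty$ a.s.
\end{itemize}
Part (a) below is the classical structure condition (compare \cite{KK}). We include its short proof.

\begin{theorem}\label{t:cont}
\begin{itemize}
\item[(a)] Conditions (i) and (ii) of Theorem \ref{t:main} together are equivalent to (D).
\item[(b)] Let $U=\ln$. Problem \ref{pb} has a solution if and only if (D) holds and $\alpha(Q)+\E_Q\Xi<\infty$ for some $Q\sim\PP$.
\item[(c)] Let $U=\ln$ and $\alpha=\alpha_\cG$. Problem \ref{pb} has a solution if and only if (D) holds and
\[
\E\big[-\ln\E[\exp(-\Xi)\,|\,\cG]\big]<\infty .
\]
\end{itemize}
\end{theorem}

\begin{proof}
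(a) Under (D), the product $\cE(-(\zeta+\phi)\bullet W_\cH)\,\cE(u\bullet R)$ is a positive local martingale for every $u\in\cA_1$. This gives NUPBR.

Conversely, assume (i) and (ii). By Theorem \ref{t:ex}, there is a best response $u$ to $\PP$ for the utility $-x^{-p}$. Apply (M) with $u'=u\pm(1,0)$ and $u'=u\pm(0,1)$. This shows that $m^u$ is a local $\hQ$-martingale. By L\'evy's theorem,
\[
(\Sigma^\top)^{-1}\bullet m^u=W+\int(\zeta+\psi)\dd t,\qquad\psi=(\Sigma^\top)^{-1}(I'(\pi),0)^\top-\Sigma u,
\]
is a $\hQ$-Brownian motion. We have $|\psi|\le C|\Sigma u|$ for a constant $C$, so $\int_0^T|\psi|^2\dd t<\infty$. Passing from $\hQ$ to $\PP$ adds a pathwise square-integrable drift. This gives (D).

(b) Assume (D), and let $Q\sim\PP$ with $\alpha(Q)<\infty$. Then $W_\cH=W_Q+\int\theta\,\dd t$, where $W_Q$ is a $Q$-Brownian motion and $\E_Q\int_0^T|\theta|^2\dd t\le2H(Q|\PP)<\infty$; see \cite{Leo}. Put $\vartheta=\zeta+\phi+\theta$. Then $\E_Q\Xi<\infty$ if and only if $\E_Q\int_0^T|\vartheta|^2\dd t<\infty$. We show that the latter is equivalent to $\Phi(Q)<\infty$.

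Suppose that $\E_Q\int_0^T|\vartheta|^2\dd t<\infty$. Lemma \ref{l:conv}(d) gives $\E_Q[\exp(pL^u_T)\,\cE(-\vartheta\bullet W_Q)_T]\le1$. By Jensen's inequality,
\[
p\,\E_QL^u_T\le\tfrac12\E_Q\int_0^T|\vartheta|^2\dd t\qquad\text{for all }u\in\cA_1 .
\]
For the converse, let $\tau_n$ localize $\int|\vartheta|^2\dd t$, and take $u_n=\Sigma^{-1}\vartheta1_{[0,\tau_n]}$. Lemma \ref{l:conv}(d) gives $\E_QL^{\delta u_n}_T\ge\frac\delta2\E_Q\int_0^{\tau_n}|\vartheta|^2\dd t$. Let $n\to\infty$. Now apply Theorem \ref{t:main} and (a).

(c) Let $O=\E[\exp(-\Xi)|\cG]\in(0,1]$ and $\dd Q^0/\dd\PP=\exp(-\Xi)/O$. Then $Q^0\sim\PP$, and $Q^0=\PP$ on $\cG$. If $Q$ is as in (b), then
\[
0\le H(Q|Q^0)=H(Q|\PP)+\E_Q\Xi+\E\ln O,
\]
so $\E[-\ln O]<\infty$. Conversely, suppose that $\E[-\ln O]<\infty$. We have $\ln(\dd Q^0/\dd\PP)+\Xi=-\ln O$, and both terms on the left have $Q^0$-integrable negative parts. Hence $H(Q^0|\PP)+\E_{Q^0}\Xi<\infty$.
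\end{proof}

For trivial $\cG$, no moment of the information drift is needed in (c).

Now let $\mu(t,x)=\mu_0(t)+\varrho_tx$ with $|\varrho|\le K\sigma^2$, and define $k$ as in \eqref{e:k}. Put
\[
z=\Sigma u,\qquad\be=(\sqrt{1-\rho^2},\,-\rho)^\top,\qquad\Lambda=\Id-k\,\be\be^\top .
\]
Since $\be\cdot z=\sqrt{1-\rho^2}\,\sigma\pi$, we have $I(\pi)=\frac k2(\be\cdot z)^2$. Under (S), therefore,
\begin{equation}\label{e:Lz}
\dd L^u=z\cdot(\dd W+\zeta\dd t)-\tfrac12z^\top\Lambda z\,\dd t,\qquad
\dd m^u=\Sigma^\top\big(\dd W+(\zeta-\Lambda z)\dd t\big).
\end{equation}
In the next result the concavity requirement of Assumption \ref{a:imp} is dropped.

\begin{theorem}\label{t:sharp}
Assume (D), and suppose that $k\ge1$ on a deterministic interval $[s_1,s_2]$ with $s_1<s_2$. For every $u\in\cA_1$ there is $u'\in\cA_1$, with $u'-u$ c\`agl\`ad, such that $X^{u'}_T=2X^u_T$. Hence Problem \ref{pb} has no solution, for any strictly increasing utility and any penalty.
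\end{theorem}

\begin{proof}
Let $h_t=(s_2-t)^{-1}$ on $(s_1,s_2)$, and replace $z$ by $z+h\be$ on this interval. By \eqref{e:Lz}, the gain in log-wealth at time $t\in(s_1,s_2)$ is
\[
\int_{s_1}^th\,\dd B+\frac12\int_{s_1}^t(k-1)h^2\dd s\ \ge\ \int_{s_1}^th\,\dd B,
\]
where $B=\be\cdot W_\cH+\int\psi\,\dd s$ and $\psi=\be\cdot(\zeta+\phi)-(1-k)\,\be\cdot z$.

We have $\int_0^T\psi^2\dd s<\infty$ a.s. Let $\tau_n$ be the first time that $\int\psi^2\dd s$ reaches $n$, capped at $T$. By Girsanov's theorem, $B$ agrees up to $\tau_n$ with a Brownian motion under an equivalent measure. Also $\PP(\tau_n=T)\to1$. Since $\int_{s_1}^{s_2}h^2\dd s=\infty$, it follows that $\int_{s_1}^th\,\dd B$ is a.s.\ unbounded above as $t\uparrow s_2$.

The gain is continuous, so it reaches $\ln2$ at a stopping time $\tau<s_2$. Take $u'=u+\Sigma^{-1}\be\,h1_{(s_1,\tau]}$.
\end{proof}

\begin{remark}
The range $0\le\varrho<\sigma^2/2$ is used in \cite[Section 7]{YCS}. If $\rho\ne0$, it contains the values $(1-\rho^2)\sigma^2/2\le\varrho<\sigma^2/2$. For these values Theorem \ref{t:sharp} excludes a solution.
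\end{remark}

\section{The large insurer case: closed-form solutions}\label{s:large}

\subsection{Without jumps}

We keep the linear impact and the notation of Section \ref{s:cont}. Let $U=\ln$ and $\alpha=\alpha_{\cH_0}$ with $\eta=1$. Suppose that all coefficients are deterministic, that $\zeta\in L^2[0,T]$, and that $\sup_tk_t<1$.

Let $\HH$ be the usual augmentation of the filtration of $W$, enlarged at time $0$ by the signal
\[
Y_0=\int_0^TF_t\,\dd W_t+Y'\in\R^\ell .
\]
Here $F\in L^2([0,T];\R^{\ell\times2})$ is deterministic. The vector $Y'$ is centered Gaussian with positive definite covariance $\Gamma$, and it is independent of $(W_t)_{t\le T}$. This includes the Gaussian signals $\int_0^{T_0}\varphi\,\dd\bar W$ and $\int_0^{T_0}\varphi\,\dd W^1$, $T_0>T$, of \cite{YCS}.

Put $\xi_t=Y_0-\int_0^tF\dd W$ and $S_t=\Gamma+\int_t^TFF^\top\dd s$. By the standard formula for Gaussian enlargements, (D) holds with $\phi_t=F_t^\top S_t^{-1}\xi_t$. Define
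\begin{equation}\label{e:APd}
\begin{gathered}
A=(\Id+\Lambda)^{-1}=\frac12\Big(\Id+\frac{k}{2-k}\,\be\be^\top\Big),\\
P_t=\Gamma+\int_t^TF(\Id-A)F^\top\dd s,\qquad d_t=\int_t^TFA\zeta\,\dd s,\qquad y_t=F_t^\top P_t^{-1}(\xi_t+d_t).
\end{gathered}
\end{equation}
The eigenvalues of $A$ are $\frac12$ and $\frac1{2-k}$. Both lie in $(0,1)$, so $P_t\ge\Gamma$.

\begin{theorem}\label{t:closed}
In this setting the solution of Problem \ref{pb} is
\[
u^*=\Sigma^{-1}z^*,\qquad z^*=A(\zeta+y),\qquad
\frac{\dd Q^*}{\dd\PP}=\cE(\theta^*\bullet W_\cH)_T,\qquad\theta^*=y-z^*-\phi .
\]
Its value is
\begin{equation}\label{e:V}
\begin{aligned}
V={}&\ln X_0+\int_0^T\Big(r+\tfrac12\zeta^\top A\zeta+\tfrac12\tr\big(F^\top(P^{-1}-S^{-1})F\big)\Big)\dd t\\
&+\tfrac12d_0^\top P_0^{-1}d_0+\tfrac12\big(\tr(P_0^{-1}S_0)-\ell\big).
\end{aligned}
\end{equation}
\end{theorem}

\begin{proof}
We verify the conditions of Theorem \ref{t:ent}.

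\emph{Integrability.} Let $\xi^*=\sup_t|\xi_t|$. For a constant $C$,
\[
|y|+|\phi|+|z^*|+|\theta^*|\le C(|F|+|\zeta|)(1+\xi^*).
\]
By Fernique's theorem, $\exp(\eps(\xi^*)^2)$ is integrable for some $\eps>0$. So Novikov's condition holds on each interval of a sufficiently fine partition. Hence $Z=\cE(\theta^*\bullet W_\cH)$ is a martingale, and $Q^*=\PP$ on $\cH_0$.

Under $Q^*$, the process $W_Q=W-\int(y-z^*)\dd t$ is a Brownian motion. The equation $\dd\xi=-F(\dd W_Q+(y-z^*)\dd t)$ is linear in $\xi$ with integrable deterministic coefficients, and $\xi_0=Y_0$. Gronwall's lemma gives $\E_{Q^*}(\xi^*)^2<\infty$. Thus $\ln Z_T$ and $L_T^{u^*}$ are $Q^*$-integrable.

\emph{Condition (M).} Here $\hQ=Q^*$. Since $\zeta-\Lambda z^*=z^*-y$, \eqref{e:Lz} gives $m^{u^*}=\Sigma^\top\bullet W_Q$. This is a continuous local $Q^*$-martingale, so (M) holds.

\emph{Condition \eqref{e:Theta}.} We have
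\[
\dd\ln Z=(y-z^*)\cdot\dd W-\tfrac12|y-z^*|^2\dd t-\big(\phi\cdot\dd W-\tfrac12|\phi|^2\dd t\big).
\]
Adding \eqref{e:Lz} and using $z^*=A(\zeta+y)$, we get
\begin{equation}\label{e:sum}
\dd(L^{u^*}+\ln Z)=\Big(y\cdot\dd W+\tfrac12\big((y+\zeta)^\top A(y+\zeta)-|y|^2\big)\dd t\Big)-\Big(\phi\cdot\dd W-\tfrac12|\phi|^2\dd t\Big).
\end{equation}
Put $\chi=\frac12(\xi+d)^\top P^{-1}(\xi+d)$. By \eqref{e:APd},
\[
\dd(\xi+d)=-F(\dd W+A\zeta\dd t),\qquad\dd P^{-1}=P^{-1}F(\Id-A)F^\top P^{-1}\dd t .
\]
It\^o's formula gives
\[
\dd\chi=-y\cdot(\dd W+A\zeta\dd t)+\tfrac12y^\top(\Id-A)y\,\dd t+\tfrac12\tr(F^\top P^{-1}F)\dd t .
\]
So the first bracket in \eqref{e:sum} equals $-\dd\chi+\frac12(\zeta^\top A\zeta+\tr(F^\top P^{-1}F))\dd t$. The same computation with $A=0$ shows that the second bracket equals $-\dd\chi^0+\frac12\tr(F^\top S^{-1}F)\dd t$, where $\chi^0=\frac12\xi^\top S^{-1}\xi$.

Since $\chi_T=\chi^0_T=\frac12\xi_T^\top\Gamma^{-1}\xi_T$, we conclude that
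\[
\Theta=\ln X_0+\chi_0-\chi_0^0+\int_0^T\Big(r+\tfrac12\zeta^\top A\zeta+\tfrac12\tr\big(F^\top(P^{-1}-S^{-1})F\big)\Big)\dd t .
\]
This is a function of $Y_0$, so \eqref{e:Theta} holds. Taking expectations with $Y_0\sim N(0,S_0)$ gives \eqref{e:V}.
\end{proof}

\begin{remark}
The priors of Example \ref{x:YCS} with $g=\frac12|\theta|^2$ include $Q^*$, and their penalty agrees with $\alpha_{\cH_0}$. So $(u^*,\theta^*)$ also solves the game with those priors. The pair $L^*=\ln(ZX^{u^*})$, $q^*=y-\phi$ satisfies
\[
\dd L^*=\Big(r+\tfrac12(q^*+\zeta+\phi)^\top A(q^*+\zeta+\phi)-\tfrac12|q^*|^2\Big)\dd t+q^*\cdot\dd W_\cH,
\]
with $L_0^*=\ln X_0$ and an $\cH_0$-measurable terminal value. This is the quadratic BSDE of \cite[Section 7]{YCS}, which is thus solved explicitly. For constant $k$, Theorems \ref{t:sharp} and \ref{t:closed} together show that the present model has a solution if and only if $k<1$.
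\end{remark}

\begin{example}
Let $\rho=0$, let $k<1$ be constant, and let $Y_0=W^1_{T_0}$ with $T_0>T$. Then
\[
\pi^*_t=\frac{\iota_t}{(2-k)\sigma_t}+\frac{W^1_{T_0}-W^1_t+\frac1{2-k}\int_t^T\iota_s\dd s}{\sigma_t\big((2-k)(T_0-T)+(1-k)(T-t)\big)},
\qquad\kappa^*_t=\frac{\lambda_t-a_t}{2b_t^2}.
\]
For $k=0$ this is the small insurer's strategy found in \cite[Section 6]{YCS}.
\end{example}

\subsection{With Poisson jumps}

Now let $b\equiv0$, $G^1=0$ and $G^2=\bar\nu\delta_1$ with $\bar\nu>0$. Let $\gamma_2(t)\ge\epsilon_0$ and $\lambda-a\ge0$ be bounded deterministic functions. Keep the other hypotheses of the previous subsection, with $W$ replaced by $W^1$. Thus $F_t\in\R^{\ell\times1}$, $\zeta=\iota$, $\Sigma=\sigma$ and $A=(2-k)^{-1}$. Suppose that the signal is independent of $N^2$, and include $N^2$ in the filtration. Put $\nu^0=\bar\nu+(\lambda-a)/\gamma_2$.

\begin{corollary}\label{c:jump}
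The optimal $\pi^*$ and the worst-case drift $\theta^*$ are given by the one-dimensional form of Theorem \ref{t:closed}. The optimal liability ratio is
\[
\kappa^*=\frac{1-\sqrt{\bar\nu/\nu^0}}{\gamma_2},
\]
and the worst-case claim intensity is $\sqrt{\bar\nu\nu^0}$. The value is the one-dimensional form of \eqref{e:V} plus $\int_0^T(\sqrt{\nu^0}-\sqrt{\bar\nu})^2\dd t$.
\end{corollary}

\begin{proof}
Let $n_t$ count the claims. Multiply $Z$ by the independent density $Z'$ given by
\[
\dd\ln Z'=\ln\sqrt{\nu^0/\bar\nu}\;\dd n-\big(\sqrt{\bar\nu\nu^0}-\bar\nu\big)\dd t .
\]
Under the resulting prior, $n$ has intensity $\sqrt{\bar\nu\nu^0}$, and the Brownian part is as before. The second component of $m^{u^*}$ has the differential $\gamma_2(\nu^0\dd t-\sqrt{\nu^0/\bar\nu}\,\dd n)$, so it is a martingale. By Lemma \ref{l:conv}(c) and \cite{AS}, condition (M) holds.

The insurance business contributes
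\[
\big(\nu^0-\sqrt{\bar\nu\nu^0}\big)\dd t+\ln\sqrt{\bar\nu/\nu^0}\;\dd n
\]
to $\dd L^{u^*}$. Adding $\dd\ln Z'$ cancels the jumps and leaves $(\sqrt{\nu^0}-\sqrt{\bar\nu})^2\dd t$. All the new terms are integrable, and Theorem \ref{t:ent} applies.
\end{proof}

\section{Conclusion}\label{s:concl}

Under the convexity assumptions of Section \ref{s:model}, the robust problem of an informed and possibly large insurer is solvable exactly when three conditions hold. The Brownian noises must be semimartingales, there must be no unbounded profit with bounded risk, and some equivalent prior must have finite penalized value. The optimal wealth and the worst-case prior are then unique. For logarithmic utility, deterministic coefficients and Gaussian signals, both are explicit.

We have not treated penalties without an entropic part, or utilities that fail to be concave in $x^p$. It would also be of interest to study impacts above the threshold when jumps confine the strategies to a bounded set.

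\appendix
\section{The penalty of Example \ref{x:YCS}}\label{s:app}

For $Q\ll\PP$ with density process $Z$, put
\[
\alpha_0(Q)=\E\int_0^T1_{\{Z_{t-}>0\}}\,Z_{t-}\,g_0(t,\psi_t/Z_{t-})\dd t\qquad\text{if }Z=1+\psi\bullet M .
\]
Put $\alpha_0(Q)=\infty$ if $Z$ has no such representation. The equivalent priors with such a representation are exactly the $Q^v$, with $v=\psi/Z_-$. For these we have the standard formula $H(Q^v|\PP)=\E_{Q^v}\int_0^Tg_e(t,v_t)\dd t$, since the compensator of $Z\ln Z$ is $\int Z_-g_e\,\dd t$. So $\eta H+\alpha_0$ is the penalty of Example \ref{x:YCS}.

\emph{Convexity.} The map $(z,\psi)\mapsto zg_0(t,\psi/z)$, extended by $0$ at the origin, is convex. A nonnegative martingale stays at $0$ after reaching it, so we may take $\psi=0$ on $\{Z_-=0\}$. Hence $\alpha_0$ is convex.

\emph{Lower semicontinuity.} We use a localization argument in the spirit of Yor \cite{Yor}. Let $Z^n_T\to Z_T$ in $L^1$, where $Z^n=1+\psi^n\bullet M$. After passing to a subsequence, we may assume that $\alpha_0(Q^n)$ tends to its lower limit and that $\sum_n\E|Z^n_T-Z_T|<\infty$. Put
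\[
D_t=\E\Big[\sum_n|Z^n_T-Z_T|\,\Big|\,\cH_t\Big],\qquad\tau_l=\inf\{t:D_t>l\}\wedge T .
\]
Then $\PP(\tau_l=T)\to1$. The variable $\sup_{t\le\tau_l}|Z^n_t-Z_t|$ is at most $l+D_{\tau_l}$, and it tends to $0$ in probability by Doob's inequality. So it tends to $0$ in $L^1$.

We have $[M^i,M^j]=0$ for $i\ne j$. By Davis's inequality, $(\psi^n)$ is therefore Cauchy for each of the complete seminorms
\[
\E\Big(\sum_j\int_0^{\tau_l}\psi_j^2\,\dd[M^j]\Big)^{1/2}.
\]
It follows that $Z=1+\psi\bullet M$ for some predictable $\psi$. Along a further subsequence, $Z^n\to Z$ uniformly a.s., and $\psi^n_j\to\psi_j$ a.e.\ for $\dd[M^j]\,\dd\PP$. By predictability, the latter convergence also holds a.e.\ for $\nu_j\,\dd t\,\dd\PP$. Since $g_0\ge0$ is lower semicontinuous, Fatou's lemma on $\{Z_->0\}$ gives $\alpha_0(Q)\le\liminf\alpha_0(Q^n)$.

\begin{thebibliography}{99}\small
\bibitem{AI} S. Ankirchner and P. Imkeller, Finite utility on financial markets with asymmetric information and structure properties of the price dynamics, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 41 (2005).
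\bibitem{AS} J.-P. Ansel and C. Stricker, Couverture des actifs contingents et prix maximum, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 30 (1994).
\bibitem{BF} J. Backhoff and J. Fontbona, Robust utility maximization without model compactness, arXiv:1405.0251.
\bibitem{BSV} M. Beiglb\"ock, W. Schachermayer and B. Veliyev, A direct proof of the Bichteler--Dellacherie theorem and connections to arbitrage, \emph{Ann. Probab.} 39 (2011).
\bibitem{BO} F. Biagini and B. {\O}ksendal, A general stochastic calculus approach to insider trading, \emph{Appl. Math. Optim.} 52 (2005).
\bibitem{BMS} G. Bordigoni, A. Matoussi and M. Schweizer, A stochastic control approach to a robust utility maximization problem, in \emph{Stochastic Analysis and Applications}, Springer, 2007.
\bibitem{Csi} I. Csisz\'ar, $I$-divergence geometry of probability distributions and minimization problems, \emph{Ann. Probab.} 3 (1975).
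\bibitem{CC} D. Cuoco and J. Cvitani\'c, Optimal consumption choices for a `large' investor, \emph{J. Econom. Dynam. Control} 22 (1998).
\bibitem{DL} F. Delarue and P. Lavigne, Robust mean field control: stochastic maximum principle and variational mean field games, arXiv:2604.21641.
\bibitem{DS} F. Delbaen and W. Schachermayer, A general version of the fundamental theorem of asset pricing, \emph{Math. Ann.} 300 (1994).
\bibitem{Em} M. \'Emery, Une topologie sur l'espace des semimartingales, \emph{S\'eminaire de Probabilit\'es XIII}, Springer, 1979.
\bibitem{JS} S. Ji and X. Shi, Recursive utility optimization with concave coefficients, arXiv:1607.00721.
\bibitem{KK} I. Karatzas and C. Kardaras, The num\'eraire portfolio in semimartingale financial models, \emph{Finance Stoch.} 11 (2007).
\bibitem{Kar} C. Kardaras, On the closure in the Emery topology of semimartingale wealth-process sets, \emph{Ann. Appl. Probab.} 23 (2013).
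\bibitem{KP} C. Kardaras and E. Platen, On the semimartingale property of discounted asset-price processes, \emph{Stochastic Process. Appl.} 121 (2011).
\bibitem{KS06} A. Kohatsu-Higa and A. Sulem, Utility maximization in an insider influenced market, \emph{Math. Finance} 16 (2006).
\bibitem{KS99} D. Kramkov and W. Schachermayer, The asymptotic elasticity of utility functions and optimal investment in incomplete markets, \emph{Ann. Appl. Probab.} 9 (1999).
\bibitem{KS03} D. Kramkov and W. Schachermayer, Necessary and sufficient conditions in the problem of optimal investment in incomplete markets, \emph{Ann. Appl. Probab.} 13 (2003).
\bibitem{LZ} K. Larsen and G. \v{Z}itkovi\'c, On the semimartingale property via bounded logarithmic utility, \emph{Ann. Finance} 4 (2008).
\bibitem{Leo} C. L\'eonard, Girsanov theory under a finite entropy condition, \emph{S\'eminaire de Probabilit\'es XLIV}, Springer, 2012.
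\bibitem{Mem} J. M\'emin, Espaces de semi martingales et changement de probabilit\'e, \emph{Z. Wahrsch. Verw. Gebiete} 52 (1980).
\bibitem{PCW} X. Peng, F. Chen and W. Wang, Robust optimal investment and reinsurance for an insurer with inside information, \emph{Insurance Math. Econom.} 96 (2021).
\bibitem{PW} X. Peng and W. Wang, Optimal investment and risk control for an insurer under inside information, \emph{Insurance Math. Econom.} 69 (2016).
\bibitem{PK} I. Pikovsky and I. Karatzas, Anticipative portfolio optimization, \emph{Adv. Appl. Probab.} 28 (1996).
\bibitem{RV} F. Russo and P. Vallois, Forward, backward and symmetric stochastic integration, \emph{Probab. Theory Related Fields} 97 (1993).
\bibitem{Sch} A. Schied, Optimal investments for risk- and ambiguity-averse preferences: a duality approach, \emph{Finance Stoch.} 11 (2007).
\bibitem{Ski} C. Skiadas, Robust control and recursive utility, \emph{Finance Stoch.} 7 (2003).
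\bibitem{YS} Y. Ye and J. Shi, Stochastic optimal control problem under inside information, arXiv:2609.02164.
\bibitem{Yor} M. Yor, Sous-espaces denses dans $L^1$ ou $H^1$ et repr\'esentation des martingales, \emph{S\'eminaire de Probabilit\'es XII}, Springer, 1978.
\bibitem{YC} C. Yu and Y. Cheng, Malliavin calculus and its application to robust optimal portfolio for an insider, arXiv:2207.03738.
\bibitem{YCS} C. Yu, Y. Cheng and Y. Song, Robust optimal investment and risk control for an insurer with general insider information, arXiv:2207.04052.
\bibitem{ZC} B. Zou and A. Cadenillas, Optimal investment and risk control policies for an insurer: expected utility maximization, \emph{Insurance Math. Econom.} 58 (2014).
\end{thebibliography}

\end{document}
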